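# A SHORT PROOF OF ZIEGLER'S JOINT LIMIT THEOREM FOR THE LOCATION AND SIZE OF A REGRESSION PEAK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziegler (2004) proved a joint functional central limit theorem, indexed by bandwidth factors, for Nadaraya–Watson estimators of the location and size of an interior, well separated and nondegenerate maximum of a regression function. We give a short, self-contained proof. The centered kernel sums are written as inner products with random elements of a weighted Sobolev space. One variance computation then localizes the maximizer, gives tightness in the bandwidth, and shows that estimating the location does not affect the limit law of the size. The moment and kernel assumptions are no stronger than Ziegler's. The regression function needs three derivatives and the design density one, both at the peak only, and the bandwidth condition $nv_n^6\to\infty$ is relaxed to $nv_n^5\to\infty$, with $nv_n^7$ convergent as before. The two estimators are asymptotically independent when the kernel used for the size is even. We also give their covariance when it is not.

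**AMS Subject Classification:** 62G08, 62G20, 60F17.

**Key words and phrases:** Nonparametric regression, random design, mode, Nadaraya–Watson estimator, data-dependent bandwidth, reproducing kernel, functional central limit theorem.

## 1. INTRODUCTION

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ of real random variables, where $X$ has a density $g$, and put
$$m(x):=E(Y\mid X=x).$$
Suppose that $m$ has a largest peak at an interior point $\theta$ of a given interval. One estimates $\theta$ by maximizing a Nadaraya–Watson curve, and $m(\theta)$ by evaluating a second such curve at the maximizer. The main result of Ziegler (2004), his Theorem 3.9 with Corollary 3.10, gives a joint Gaussian limit for the two normalized errors, regarded as processes in the bandwidths, under smoothness, moment and kernel conditions. Our aim is a simpler proof of this result.

Kernel estimation of a mode goes back to Parzen (1962). The treatment of data-dependent bandwidths through a process indexed by a scale factor appears in Krieger and Pickands (1981). It was applied to density modes by Romano (1988) and to regression peaks with fixed design by Müller (1989). A later joint limit theorem for the location and size of a density mode is due to Mokkadem et al. (2011).

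Ziegler's proof expands the derivative of the estimated curve about $\theta$. It therefore needs consistency of the maximizer and uniform consistency of the estimated curve up to its second derivative, which come from Ziegler (2002). It also uses a central limit theorem and a bias expansion from Ziegler (2003), and a moment criterion for tightness. Functional limit theorems are proved in turn for a kernel sum, for the curve at a point and for the location. They are then combined by a further Taylor expansion.

Here a single estimate, Proposition 3.2 (i), does all the work that concerns uniformity. Its proof is the formula for the variance of a sum in a Hilbert space. It shows that the random error of a kernel sum grows at most linearly with the distance from $\theta$. Since $m$ falls off quadratically, the maximizer lies within a bounded number of bandwidths of $\theta$, and there both estimators can be read off from polynomial expansions. No separate consistency theorem, second derivative of an estimator, or chaining argument is needed. The limit theorems we quote are textbook facts, listed in the Appendix.

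The ingredients have precedents. Embedding empirical measures in a Sobolev or reproducing kernel space is an established device; see Giné (1975), Marcus (1985), and Berlinet and Thomas-Agnan (2004). Comparing a quadratic drift with the noise is the usual way to obtain rates for M-estimators (van der Vaart (1998), Chapter 5). Eddy (1980) avoided second derivatives by rescaling a density estimator near the mode; on the localization which that approach requires, see Yamasaki and Tanaka (2023). From Ziegler (2004) we keep the centering of the responses at $m(\theta)$ and the parity argument for independence. What we add is a weighted space in which one bound serves both on the whole interval and near the peak.

Section 2 defines the estimators and lists the assumptions. Section 3 contains the proofs and ends with a comparison with the original statement.

## 2. FRAMEWORK

Let $I=[a,b]$ and $J=[a-\varrho,b+\varrho]$ with $\varrho>0$. Let $S$ and $T$ be compact intervals in $(0,\infty)$, and let $v=v_n>0$ tend to zero. For kernels $K_1,K_2$ and $s>0$ put
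$$\hat m_{l,n,s}(x):=\frac{\sum_{i=1}^nY_iK_l\big((x-X_i)/(vs)\big)}{\sum_{i=1}^nK_l\big((x-X_i)/(vs)\big)},\qquad l=1,2.$$
Let $\hat\theta_{n,s}$ be any maximizer of $\hat m_{1,n,s}$ over $I$, measurable or not. We study the processes
$$G_{1,n}(s):=\sqrt{nv^3s^3}\,(\hat\theta_{n,s}-\theta),\qquad G_{2,n}(s,t):=\sqrt{nvt}\,\big(\hat m_{2,n,t}(\hat\theta_{n,s})-m(\theta)\big),$$
where $s\in S$ and $t\in T$. The proof will show that the denominators involved are bounded away from zero outside a set whose outer probability tends to zero. On that set the processes may be defined arbitrarily.

The symbols $O_P$ and $o_P$ refer to outer probability, and **all order symbols are uniform in $s\in S$ and $t\in T$**.

**Conditions.** We assume the following throughout.

**(A)** The point $\theta$ is interior to $I$, and $\sup\{m(x):x\in J,\ |x-\theta|>\varepsilon\}<m(\theta)$ for every $\varepsilon>0$. Moreover, $0<\inf_Jg\le\sup_Jg<\infty$.

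**(S)** At the point $\theta$, the function $m$ is three times differentiable with $m''(\theta)<0$, the density $g$ is differentiable, and $\operatorname{Var}(Y\mid X=\cdot)$ is continuous.

**(B)** For some $p>0$ and $0\le d<\infty$,
$$E|Y|^{2+p}<\infty,\qquad n^pv^{2+p}\to\infty,\qquad nv^5\to\infty,\qquad nv^7\to d^2.$$

We say that a bounded measurable function $L$ has *tail order* $k$ if
$$\int|z|^k|L(z)|\,dz<\infty\quad\text{and}\quad |z|^{k+1}L(z)\to0\ \text{ as }|z|\to\infty.$$
It then has every smaller tail order as well. We call $L$ *admissible* if it is continuous, is continuously differentiable outside a finite set, and $(1+z^2)(|L(z)|+|L'(z)|)$ is bounded.

**(K)** The kernel $K_1$ is a symmetric, continuously differentiable probability density. The functions $K_1$, $K_1'$, $K_2$ are admissible and have tail orders $2$, $3$, $3$, respectively. Finally, $\int K_2=1$ and $\int zK_2(z)\,dz=\int z^2K_2(z)\,dz=0$.

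We abbreviate
$$\kappa_1:=\int z^2K_1(z)\,dz,\qquad \kappa_2:=\int z^3K_2(z)\,dz,\qquad \tau^2:=\frac{\operatorname{Var}(Y\mid X=\theta)}{g(\theta)}.$$

**Normalization.** Passing to $(X-\theta,\,Y-m(\theta))$ and shifting $I$ accordingly does not change $G_{1,n}$ or $G_{2,n}$. In the auxiliary results and in all proofs we therefore take $\theta=0$ and $m(0)=0$.

The functions $r:=mg$ and $q:=E(Y^2\mid X=\cdot)\,g$ are integrable, and $q$ is continuous at $0$ with $q(0)=\tau^2g(0)^2$. Since $m'(0)=0$, we have, as $y\to0$,
$$r(y)=\alpha y^2+\beta y^3+o(|y|^3),\tag{1}$$
where
$$\alpha:=\tfrac12m''(0)g(0)<0,\qquad \beta:=\tfrac16m'''(0)g(0)+\tfrac12m''(0)g'(0).$$
With $\eta_n:=(nv^5)^{-1/2}$, condition (B) gives
$$\eta_n\to0,\qquad (nv)^{-1/2}=\eta_nv^2,\qquad v=O(\eta_n).\tag{2}$$

## 3. THE JOINT FUNCTIONAL LIMIT THEOREM AND RANDOM BANDWIDTHS

Expectations are handled by a version of Bochner's lemma (compare Theorem 1A in Parzen (1962)).

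**LEMMA 3.1.** *Let $L$ have tail order $k\in\{0,1,2,3\}$ and let $\phi$ be integrable. Then for every $\delta>0$, as $h\downarrow0$,*
$$\sup_{x\in\mathbf R}\int_{|z|>\delta/h}|L(z)\phi(x-hz)|\,dz=o(h^k).\tag{3}$$
*If also $\phi(y)=Q(y)+o(|y|^k)$ as $y\to0$, with $Q$ a polynomial of degree at most $k$, then, uniformly for bounded $u$,*
$$\int L(z)\phi\big(h(u-z)\big)\,dz=\int L(z)Q\big(h(u-z)\big)\,dz+o(h^k).\tag{4}$$

*Proof.* The integral in (3) is at most $h^{-1}\sup_{|z|>\delta/h}|L(z)|\int|\phi|=o(h^k)$.

Given $\varepsilon>0$, choose $\delta$ such that $|\phi(y)-Q(y)|\le\varepsilon|y|^k$ for $0<|y|\le2\delta$. Let $|u|\le M$ and $hM\le\delta$. Over $|z|\le\delta/h$, the integrals in (4) differ by at most $\varepsilon h^k\int(M+|z|)^k|L(z)|\,dz$. Over $|z|>\delta/h$, the left one is $o(h^k)$ by (3). So is the right one, because there $|Q(h(u-z))|\le C_\delta|hz|^k$. ∎

For the random errors, let $H$ be the separable Hilbert space of locally absolutely continuous functions $f$ on $\mathbf R$ with
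$$\|f\|^2:=\int(1+z^2)\big(f(z)^2+f'(z)^2\big)\,dz<\infty.$$
For $z\ge0$ we have $f(z)^2\le\int_z^\infty2|ff'|\le\|f\|^2/(1+z^2)$, and the case $z\le0$ is symmetric. By the Riesz representation theorem there are $e_z\in H$ with
$$f(z)=\langle e_z,f\rangle,\qquad \|e_z\|^2\le\frac1{1+z^2}.\tag{5}$$
The map $z\mapsto e_z$ is weakly continuous, hence measurable. We may thus define a random element of $H$ by
$$W_n:=\frac1{\sqrt{nv}}\sum_{i=1}^n\big(Y_i\,e_{X_i/v}-E(Y\,e_{X/v})\big).$$
Let $V_n$ be defined in the same way with all responses replaced by $1$.

**PROPOSITION 3.2.** (i) *$E\|W_n\|^2$ and $E\|V_n\|^2$ are bounded in $n$.*

(ii) *Let $\xi\mapsto f_\xi$ be a continuous map from a compact metric space $A$ into $H$. Then $(\langle W_n,f_\xi\rangle)_{\xi\in A}$ converges in law in $C(A)$ to a centered Gaussian process with covariances $q(0)\int f_\xi f_{\xi'}$.*

*Proof.* (i) The summands are independent and centered. Hence, by (5) and Lemma 3.1 with $k=0$,
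$$E\|W_n\|^2\le\frac1vE\big(Y^2\|e_{X/v}\|^2\big)\le\int\frac{q(vz)}{1+z^2}\,dz\to\pi q(0).$$
For $V_n$, replace $q$ by $g$.

(ii) Fix $f\in H$. By (5) and (1), $|E(Yf(X/v))|\le v\|f\|\int|r(x)/x|\,dx=O(v)$. Since $f^2$ has tail order $0$, Lemma 3.1 gives
$$\operatorname{Var}\langle W_n,f\rangle=\int q(vz)f(z)^2\,dz+O(v)\to q(0)\int f^2.$$
As $f$ is bounded, the absolute moments of order $2+p$ of the $n$ summands of $\langle W_n,f\rangle$ add up to $O((n^pv^{2+p})^{-1/2})=o(1)$. By A1, $\langle W_n,f\rangle$ converges in law to $N(0,q(0)\int f^2)$. Linearity in $f$ and the Cramér–Wold device give convergence of the finite-dimensional distributions.

By the Cauchy–Schwarz inequality, the map $w\mapsto(\langle w,f_\xi\rangle)_{\xi\in A}$ sends each ball of $H$ to a bounded equicontinuous subset of $C(A)$. Such a set is relatively compact by the Arzelà–Ascoli theorem. Thus (i) gives tightness, and A2 applies. ∎

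We now measure location in units of the bandwidth. For an admissible $L$, $u\in\mathbf R$ and $h=vs$, put
$$R_L(u,s):=\frac1{nh}\sum_{i=1}^nY_iL\Big(u-\frac{X_i}h\Big),\qquad D_L(u,s):=\frac1{nh}\sum_{i=1}^nL\Big(u-\frac{X_i}h\Big).$$
Then $\hat m_{l,n,s}(hu)=R_{K_l}(u,s)/D_{K_l}(u,s)$. With $L_{u,s}(z):=s^{-1/2}L(u-z/s)$, which belongs to $H$, we have
$$ER_L=\int L(z)\,r\big(h(u-z)\big)\,dz,\qquad R_L-ER_L=\frac{\langle W_n,L_{u,s}\rangle}{\sqrt{nh}}.\tag{6}$$
The same formulas hold for $D_L$, with $g$ and $V_n$ in place of $r$ and $W_n$.

**LEMMA 3.3.** *Let $L$ be admissible. Then $(u,s)\mapsto L_{u,s}$ is continuous from $\mathbf R\times(0,\infty)$ into $H$. Uniformly in $s\in S\cup T$,*
$$\sup_{u\in\mathbf R}\frac{|R_L-ER_L|+|D_L-ED_L|}{1+|u|}=O_P(\eta_nv^2).\tag{7}$$
*For any random $u_n=o_P(1)$, which may depend on the scale factors,*
$$\langle W_n,L_{u_n,s}\rangle=\langle W_n,L_{0,s}\rangle+o_P(1).\tag{8}$$

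*Proof.* For $(u,s)$ in a compact set, $L_{u,s}$ and its derivative are bounded by $C/(1+z^2)$. Continuity follows by dominated convergence. For all $u$ and all $s\in S\cup T$,
$$\|L_{u,s}\|^2=\int\big(1+s^2(u-y)^2\big)\big(L(y)^2+s^{-2}L'(y)^2\big)\,dy\le C(1+|u|)^2.$$
Hence (7) follows from (6), (2) and Proposition 3.2 (i). The error in (8) is at most $\|W_n\|\,\|L_{u_n,s}-L_{0,s}\|$, which is $o_P(1)$ by uniform continuity on $[-1,1]\times(S\cup T)$. ∎

We come to the main result.

**THEOREM 3.4.** *Under* (A), (S), (B) *and* (K),
$$(G_{1,n},G_{2,n})\xrightarrow{\mathscr L}(G_1,G_2)\quad\text{in } l^\infty(S)\times l^\infty(S\times T).$$
*The limit is Gaussian with continuous paths, and $G_2(s,t)=G_2(t)$ does not depend on $s$. The means are*
$$EG_1(s)=-\frac{d\,s^{7/2}}2\Big[\frac{m'''(\theta)}{m''(\theta)}+2\frac{g'(\theta)}{g(\theta)}\Big]\kappa_1,$$
$$EG_2(t)=-\frac{d\,t^{7/2}}6\Big[m'''(\theta)+3\frac{m''(\theta)g'(\theta)}{g(\theta)}\Big]\kappa_2,$$
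*and the covariances are*
$$\operatorname{cov}\big(G_1(s),G_1(s')\big)=\frac{\tau^2}{m''(\theta)^2\sqrt{ss'}}\int K_1'\Big(\frac zs\Big)K_1'\Big(\frac z{s'}\Big)\,dz,$$
$$\operatorname{cov}\big(G_2(t),G_2(t')\big)=\frac{\tau^2}{\sqrt{tt'}}\int K_2\Big(\frac zt\Big)K_2\Big(\frac z{t'}\Big)\,dz,$$
$$\operatorname{cov}\big(G_1(s),G_2(t)\big)=-\frac{\tau^2}{m''(\theta)\sqrt{st}}\int K_1'\Big(\frac zs\Big)K_2\Big(\frac zt\Big)\,dz.$$
*If $K_2$ is even, then $G_1$ and $G_2$ are independent.*

*Proof.* Write $h=vs$. Integration by parts gives $\int K_1'=0$ and
$$\int K_1'(z)(u-z)^j\,dz=j\int K_1(z)(u-z)^{j-1}\,dz,\qquad j=1,2,3.$$
Hence (6), Lemma 3.1 and the expansions of $g$ and $r$ at $0$ yield, uniformly for bounded $u$,
$$\begin{aligned}
ED_{K_l}&=g(0)+o(1)\qquad(l=1,2),\\
ED_{K_1'}&=hg'(0)+o(h),\\
ER_{K_1}&=\alpha h^2(u^2+\kappa_1)+o(h^2),\\
ER_{K_1'}&=2\alpha h^2u+3\beta h^3(u^2+\kappa_1)+o(h^3),\\
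ER_{K_2}&=\alpha h^2u^2+\beta h^3(u^3-\kappa_2)+o(h^3).
\end{aligned}\tag{9}$$

*Step 1: localization.* There is $c>0$ such that $r(x)\le-cx^2$ for all $x\in J$. This follows from (1) near $0$ and from (A) elsewhere.

Put $\lambda_h:=\int_{|z|\le\varrho/h}K_1(z)\,dz$, so that $\lambda_h\to1$. If $hu\in I$ and $|z|\le\varrho/h$, then $h(u-z)\in J$. We use (3) for the remaining $z$. Since $K_1$ is nonnegative and symmetric, we obtain, uniformly for $hu\in I$,
$$ER_{K_1}\le-ch^2\int_{|z|\le\varrho/h}K_1(z)(u-z)^2\,dz+o(h^2)\le-c\lambda_hh^2u^2+o(h^2)\tag{10}$$
and
$$\lambda_h\inf_Jg\le ED_{K_1}\le\sup_Jg+o(1).$$
In this range $|u|=O(1/v)$, so (7) shows that $D_{K_1}-ED_{K_1}$ is uniformly $o_P(1)$. Thus, with probability tending to one, $D_{K_1}$ lies between two positive constants for all $s\in S$ and $hu\in I$. In particular, $\hat m_{1,n,s}$ is then continuously differentiable on $I$.

Put $\hat u:=\hat\theta_{n,s}/h$. By (9) and (7), $R_{K_1}(0,s)=O_P(v^2)$. The inequality $\hat m_{1,n,s}(\hat\theta_{n,s})\ge\hat m_{1,n,s}(0)$ therefore gives $R_{K_1}(\hat u,s)\ge-O_P(v^2)$. Comparing this with (10) and (7), and dividing by $h^2$, we get
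$$c\lambda_h\hat u^2\le O_P(1)+O_P(\eta_n)(1+|\hat u|).$$
Hence $\hat u=O_P(1)$, and (9) may be used at $u=\hat u$.

*Step 2: the location.* By Step 1, with inner probability tending to one, $\hat\theta_{n,s}$ is interior to $I$ for every $s\in S$. The derivative of $R_{K_1}/D_{K_1}$ in $u$ then vanishes at $\hat u$, that is,
$$R_{K_1'}=R_{K_1}D_{K_1'}/D_{K_1}\quad\text{at }(\hat u,s).$$
By (9) and (7), the right-hand side equals $\alpha h^3(\hat u^2+\kappa_1)g'(0)/g(0)+o_P(v^3)$. We expand the left-hand side by (6) and (9). With
$$\gamma:=3\beta-\alpha g'(0)/g(0)=\tfrac12m'''(0)g(0)+m''(0)g'(0),$$
the equation becomes
$$2\alpha h^2\hat u=-\gamma h^3(\hat u^2+\kappa_1)-\frac{\langle W_n,(K_1')_{\hat u,s}\rangle}{\sqrt{nh}}+o_P(v^3).\tag{11}$$
Its right-hand side is $O_P(\eta_nv^2)$ by Step 1, (7) and (2). Consequently,
$$\hat u=O_P(\eta_n)=o_P(1).\tag{12}$$
Now multiply (11) by $\sqrt{nh}$. Using (12), (8) and $\sqrt{nh^7}\to ds^{7/2}$, we find
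$$G_{1,n}(s)=-\frac{\gamma\kappa_1d\,s^{7/2}+\langle W_n,(K_1')_{0,s}\rangle}{m''(0)g(0)}+o_P(1).\tag{13}$$

*Step 3: the size.* Put $\tilde h:=vt$ and $\tilde u:=\hat\theta_{n,s}/\tilde h=\hat us/t$. Then $\tilde u=O_P(\eta_n)$ and
$$G_{2,n}(s,t)=\sqrt{n\tilde h}\;R_{K_2}(\tilde u,t)/D_{K_2}(\tilde u,t).$$
The denominator is $g(0)+o_P(1)$ by (9) and (7). By (6) and (9), the numerator is
$$\alpha\sqrt{n\tilde h^5}\,\tilde u^2+\beta\sqrt{n\tilde h^7}\,(\tilde u^3-\kappa_2)+\langle W_n,(K_2)_{\tilde u,t}\rangle+o_P(1).$$
Its first term is $\eta_n^{-1}O_P(\eta_n^2)=o_P(1)$. So (8) gives
$$G_{2,n}(s,t)=\frac{-\beta\kappa_2d\,t^{7/2}+\langle W_n,(K_2)_{0,t}\rangle}{g(0)}+o_P(1).\tag{14}$$

*Step 4: the limit.* Apply Proposition 3.2 (ii) on the disjoint union of $S$ and $T$, with $f_s=(K_1')_{0,s}$ on $S$ and $f_t=(K_2)_{0,t}$ on $T$. By (13), (14) and A3, the pair $(G_{1,n},G_{2,n})$ converges to a Gaussian process with continuous paths whose second component depends only on $t$.

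The deterministic terms in (13) and (14) are the stated means. The covariances follow from $q(0)=\tau^2g(0)^2$ and the substitution $z\mapsto-z$. If $K_2$ is even, the integrand in the cross-covariance is odd, so the jointly Gaussian processes $G_1$ and $G_2$ are independent. ∎

**COROLLARY 3.5** (Data-dependent bandwidths). *Assume* (A), (S), (B) *and* (K). *Let $S_n\xrightarrow{P}s_0>0$ and $T_n\xrightarrow{P}t_0>0$, and put $h_{1,n}:=S_nv_n$, $h_{2,n}:=T_nv_n$ and $\hat\theta_n:=\hat\theta_{n,S_n}$. Then*
$$\begin{pmatrix}(nh_{1,n}^3)^{1/2}(\hat\theta_n-\theta)\\ (nh_{2,n})^{1/2}\big(\hat m_{2,n,T_n}(\hat\theta_n)-m(\theta)\big)\end{pmatrix}\xrightarrow{\mathscr L}\begin{pmatrix}G_1(s_0)\\ G_2(t_0)\end{pmatrix}.$$
*The limit is normal, with the means and covariance given in Theorem* 3.4 *and with variances $\tau^2m''(\theta)^{-2}\int(K_1')^2$ and $\tau^2\int K_2^2$. Its components are independent if $K_2$ is even.*

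*Proof.* Choose $S$ and $T$ with $s_0$ and $t_0$ in their interiors. Since (13) and (14) are uniform, they hold at $(s,t)=(S_n,T_n)$. Replacing $(S_n,T_n)$ by $(s_0,t_0)$ on their right-hand sides costs $o_P(1)$, because $\|W_n\|=O_P(1)$ and $s\mapsto L_{0,s}$ is continuous. The assertion now follows as in Step 4. ∎

**Remarks 3.6.** (i) Theorem 3.4 and Corollary 3.5 contain Theorem 3.9 and Corollary 3.10 of Ziegler (2004), read as in (ii) below. Their first components give his Theorem 3.6 and Corollary 3.8. He assumes $nv_n^6\to\infty$, boundedness of $m$ on $J$, and three continuous derivatives of both $m$ and $g$ near $\theta$. His moment condition (10) is the one in (B). His condition (K) on $K_1$, together with (K3) and the requirements of his Remark 3.7 on $K_2$, implies our (K).

(ii) Three points in the original statement need care, whichever proof is used.

* His condition (11) is printed as $nv_n^7\to d$. The stated means correspond to $nv_n^7\to d^2$, in line with his (24).
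* The point $\theta$ must be interior to $I$, as is tacitly used in his (26). At an endpoint, $\hat\theta_{n,s}-\theta$ has a fixed sign and cannot have a nondegenerate normal limit.
* Evenness of $K_2$ is invoked in the last line of his proof. It forces $\kappa_2=0$, and it cannot simply be dropped from the independence assertion. Indeed, let $\varphi$ be the standard normal density, $K_1=\varphi$ and $K_2=\varphi+\varphi'''$. Then (K) holds and $\int K_1'K_2=-\int(\varphi'')^2\ne0$, so $G_1(1)$ and $G_2(1)$ are correlated whenever $\tau^2>0$.

## APPENDIX: FACTS ON WEAK CONVERGENCE

For arbitrary maps $Z_n$ into a metric space and a Borel measurable $Z$, the notation $Z_n\xrightarrow{\mathscr L}Z$ means that $E^*F(Z_n)\to EF(Z)$ for all bounded continuous $F$, where $E^*$ is outer expectation. This is the notion of Hoffmann-Jørgensen, also used by Ziegler (2004). For A1 and the theorem of Prohorov behind A2 see Billingsley (1968), Sections 6 and 7. For A3 see van der Vaart (1998), Theorems 18.10 and 18.11.

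**A1** (Lyapunov). Let $\zeta_{n1},\dots,\zeta_{nn}$ be independent centered real random variables. If $\sum_iE\zeta_{ni}^2\to\sigma^2\in[0,\infty)$ and $\sum_iE|\zeta_{ni}|^{2+p}\to0$ for some $p>0$, then $\sum_i\zeta_{ni}\xrightarrow{\mathscr L}N(0,\sigma^2)$.

**A2** (Prohorov). Let $A$ be a compact metric space. A tight sequence of random elements of $C(A)$ with convergent finite-dimensional distributions converges in law in $C(A)$.

**A3** (Continuous mapping and Slutsky). If $Z_n\xrightarrow{\mathscr L}Z$, if $\Phi$ is a continuous map into a normed space, and if $\|Z_n'-\Phi(Z_n)\|\to0$ in outer probability, then $Z_n'\xrightarrow{\mathscr L}\Phi(Z)$.
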